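\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Corr}{\mathrm{Corr}}

\begin{document}

\title{Sharp low-degree learning threshold of the random active path model of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random active path model describes a diluted deep network by binary synapses that are constrained along random input--output paths. We study when this model can be learned. The paths are drawn independently and labeled by a teacher, with independent noise leaving a correlation $\theta$. The depth $d\ge3$ is fixed, and all layers have width of order $n$. For equal widths, the critical number of paths is
$\theta^{-2}\sqrt{(d-2)^{d-2}/(d-1)^{d-1}}\;n^{d/2+1}$.
At any fixed factor above it, a polynomial-time algorithm recovers the sign of every path. At any fixed factor below it, no polynomial of degree $o(n)$ in the labels predicts a fresh path better than chance. At stronger dilution, our bound on the degree matches the logarithm of the running time of an explicit algorithm, up to logarithmic factors. The equilibrium transition occurs much earlier, at order $n^2$ paths. For equal widths, with noiseless labels or at the Nishimori temperature, we prove that it is of the first order and that the paramagnetic phase does not generalize, as conjectured by Huang and Goudarzi. We also locate it exactly in the infinite depth limit.
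\end{abstract}
\maketitle

\section{Introduction}

Deep networks tolerate the loss of many connections, and removing connections at random during training is a standard regularizer~\cite{dropcon}. One theoretical approach to such networks expands the output over input--output paths and treats the activation of each path as random~\cite{choro}. Huang and Goudarzi applied this idea to diluted binary synapses and obtained the random active path (RAP) model~\cite{HG}. Using the cavity method and simulations, they reported a first-order transition into a paramagnetic phase. They conjectured that this phase generalizes poorly, expected learning to be difficult near the transition, and left the infinite depth limit open.

The question behind the model is how much dilution a deep network can sustain and still be learned. Equilibrium answers only part of it, because an ordered state may exist long before any efficient procedure finds it. The natural guide is the $d$-spin model on $N$ spins with uniformly random interactions~\cite{franz}. Its known polynomial-time algorithms need about $N^{d/2}$ noisy constraints. Below that scale, the cost of the known methods for this model and its relatives grows smoothly~\cite{RRS,KMOW,WEM}.

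We show that this guide is misleading, because the synapses on a path must meet at neurons. With $N\asymp n^2$ synapses, the RAP model is learned in polynomial time from order $n^{d/2+1}$ paths, instead of $n^{d}$. There is a sharp threshold on this scale, which we compute for every fixed depth $d\ge3$ and all comparable widths. Across it, the degree of the polynomials needed for learning jumps from $O(\ln n)$ to at least order $n$. We then bound the cost of learning at stronger dilution and prove the equilibrium picture of Ref.~\cite{HG} for $d\ge3$. Our hardness results concern low-degree polynomials and sum-of-squares relaxations, not all algorithms.

The closest earlier results concern rank-one problems. Fixing one hidden neuron turns the labels through it into a sparse noisy rank-one matrix, to which methods for long matrix completion apply~\cite{SZ}. This suggests the exponent $d/2+1$. However, the spectral threshold of that matrix exceeds ours by a factor $2$ at $d=3$, and by about $\sqrt{ed}$ at large depth. Low-degree bounds for estimation were developed in Refs.~\cite{HS,SW}, and sharp ones for spiked matrices and block models in Ref.~\cite{SohnW}. Deep teacher--student networks with input-dependent activations have been studied from the equilibrium viewpoint~\cite{yoshino,camilli}.

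Several ideas in the proofs are borrowed. Replacing noise by erasures is a low-degree version of information percolation~\cite{AB,PW}. Estimation by self-avoiding structures and color coding follows Refs.~\cite{HS,AYZ}, and summing over exponentially many shapes follows Ref.~\cite{MWXY}. Our shapes are the cacti of Ref.~\cite{GJ}. A threshold governed by Fuss--Catalan numbers also occurs for stacked triangulations~\cite{LP}. The sum-of-squares construction is that of Refs.~\cite{grig,schoen}.

Section~\ref{model} defines the model and states the results, and Sec.~\ref{disc} discusses them. The appendices contain the proofs.

\section{Learning in the random active path model}
\label{model}

The network has layers $l=0,\ldots,d$ of widths $n_l$. Layers $1,\ldots,d-1$ are hidden. Neuron $i$ of layer $l-1$ is joined to neuron $j$ of layer $l$ by a synapse $W^l_{ij}=\pm1$. There are $\mathcal N=\prod_{l=0}^d n_l$ paths $a=(a_0,\ldots,a_d)$, with signs
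\[
W_a=\prod_{l=1}^d W^l_{a_{l-1}a_l}.
\]
Flipping all synapses at a hidden neuron changes no $W_a$. We call this a gauge transformation.

Each path is drawn independently a Poisson number of times, with mean
\[
\pi=\prod_l\xi_l(1-p_l)\le1,
\]
where $\xi_l$ and $p_l$ are the activation and dilution probabilities. A draw $\nu$ is an example, consisting of a path $a^\nu$ and a label $y_\nu=\epsilon_\nu W^*_{a^\nu}$. The teacher $\mathbf W^*$ is uniformly random, and the $\epsilon_\nu$ are independent signs with mean $\theta\in(0,1]$. If $J_a$ is the sum of the labels on path $a$, the Hamiltonian is
\begin{equation}\label{ham}
\mathcal H(\mathbf W)=-\sum_\nu y_\nu W_{a^\nu}=-\sum_aJ_aW_a .
\end{equation}
Given the teacher, the $J_a$ are independent, with mean $\pi\theta W_a^*$ and variance $\pi$.

This is the model of Ref.~\cite{HG} with paths drawn independently and with replacement. There, the label of a path is the value $v_i=\pm1$ of its input unit. This corresponds to $\theta=1$, $W^{*1}_{ij}=v_i$, and all other teacher weights equal to one. Multiplying each weight by its teacher value shows that the thermodynamics is the same for every teacher. In addition, a final layer with a single output can be absorbed into the preceding layer. Thus a single-output network with $d+1$ layers of synapses has depth $d$ in our convention.

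The task is to predict $W_a^*$ on a fresh, uniformly random path $a$. Define
\[
\Corr_D=\sup_f\frac{\E[fW_a^*]}{\sqrt{\E f^2}} .
\]
Here $f$ is a polynomial of degree at most $D$ in the labels. Its coefficients may depend arbitrarily on $a$ and on all the training paths. Degree $D$ is commonly used as a proxy for running time $e^{D}$, up to logarithmic factors in the exponent.

The control parameter is $s=\pi\theta^2$, and its critical value is
\begin{equation}\label{sc}
s_c=\Bigl[n_0n_d\min_{u>0}\frac1u\prod_{l=1}^{d-1}(n_l+u)\Bigr]^{-1/2}.
\end{equation}
When all widths equal $n$, this becomes
\[
s_c=\sqrt{\frac{(d-2)^{d-2}}{(d-1)^{d-1}}}\;n^{-d/2}.
\]
In the first two theorems, we fix $d\ge3$, $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. We let $n\to\infty$ with every $n_l/n$ bounded above and away from zero. Constants, including the exponent of a polynomial running time, may depend on these choices.

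\begin{theorem}[Sharp threshold]\label{main}
(a) If $s\ge(1+\varepsilon)s_c$, a randomized polynomial-time algorithm finds, with probability $1-o(1)$, weights $\widehat{\mathbf W}$ such that $\widehat W_a=W_a^*$ for every path $a$.

(b) There is $\delta>0$ such that $\Corr_{\delta n}^2=O(n^{-d/2})$ whenever $s\le(1-\varepsilon)s_c$.
\end{theorem}

The mechanism is as follows. A \emph{certificate} for $a$ is a set of examples which, together with $a$, uses every synapse an even number of times. The product of its labels is correlated with $W_a^*$. The dominant certificates are tree-like families of paths that exchange their continuations at hidden neurons. Their generating function solves
\[
V=s^2n_0n_d\prod_{l=1}^{d-1}(n_l+V),
\]
which has a positive solution exactly when $s\le s_c$. Above $s_c$, certificates of logarithmic size carry enough signal to learn from.

The jump can also be seen within polynomials alone. Above the threshold, our proof estimates $W^{*1}_{ij}W^{*1}_{i'j}$, for $i\ne i'$, with vanishing mean-square error at degree $O(\ln n)$. Below the threshold, the correlation with this same quantity vanishes at degree $\delta n$.

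We next follow the cost of learning to stronger dilution. Put
\[
D_*=(sn)^{-2/(d-2)} .
\]
This is of order $n$ at $s_c$, and of order $n^2$ when there are $n^2$ examples.

\begin{theorem}[Cost below the threshold]\label{hard}
There is $\delta>0$ such that the following hold for $n^{1-d}\ln^3n\le s\le(1-\varepsilon)s_c$.

(a) $\Corr_{\delta D_*}\to0$.

(b) An algorithm with running time $\exp[O(D_*\ln^4n)]$ predicts a fresh path correctly with probability $1-o(1)$.

(c) If $\theta=1$, then with probability $1-o(1)$ there is a sum-of-squares pseudo-expectation $\widetilde\E$ of degree at least $\delta D_*/\ln n$ that satisfies all constraints $W_{a^\nu}=y_\nu$, and has $\widetilde\E W_a=0$ on a fraction $1-o(1)$ of the paths.
\end{theorem}

A pseudo-expectation of degree $w$ is a linear functional on polynomials of degree at most $w$ in the binary weights. It maps $1$ to $1$, is nonnegative on squares, and vanishes on the product of any constraint $W_{a^\nu}-y_\nu$ with a polynomial of degree at most $w-d$.

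Finally, we consider equilibrium. Let all widths equal $n$ and put $\pi=\alpha n^{1-d}$, so that the number $M$ of examples has mean $\alpha n^2$. Let $Z$ and $\langle\cdot\rangle$ be the partition function and Gibbs average of Eq.~(\ref{ham}) at inverse temperature $\beta$. Define
\[
G(\alpha)=\frac1{n^2}\E\ln\frac{Z}{2^{dn^2}\cosh^M\beta},\qquad
Q(\alpha)=\E\bigl[\langle W_a\rangle W_a^*\bigr],\qquad
I=\beta\theta-\ln\cosh\beta .
\]
Thus $G$ measures the departure from the paramagnetic free energy, and a Gibbs sample has test error $(1-Q)/2$.

\begin{theorem}[Equilibrium]\label{eq}
Fix $d\ge3$ and $0<\beta<\infty$. Suppose that $\theta=1$ or $\theta=\tanh\beta$. There are $c>0$ and thresholds $\alpha_c=\alpha_c(n)$, with $d/16\le\alpha_c\le d\ln2/I+o(1)$, such that the following hold for large $n$.

(a) If $\alpha\le\alpha_c-n^{-1/4}$, then $0\le G\le n^{-1/2}$ and $Q=O(n^{-1/4})$.

(b) If $\alpha\ge\alpha_c$, then $G\ge c(\alpha-\alpha_c)$ and $Q\ge c$.

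Moreover, if $n\to\infty$ and then $d\to\infty$, then $\alpha_c/d\to\ln2/I$ and $Q(\alpha_c)\to1$.
\end{theorem}

The paramagnetic phase therefore has test error $1/2$, and it ends with a jump. At infinite depth, the jump goes from chance to perfect generalization. This is the behavior of a random energy model with one planted state~\cite{derrida,sourlas}. For $\theta=\tanh\beta$, the threshold is then Shannon's bound.

The condition $d\ge3$ matters. The single-output architecture simulated in Ref.~\cite{HG} has $d=2$. In that case, Eq.~(\ref{ham}) with $\theta=1$ splits into $n$ independent Ising ferromagnets on random bipartite graphs, one for each hidden neuron. Their transition, at $\alpha\tanh\beta=1$, is continuous~\cite{DM,DGH}. With independent paths and infinite width, a first-order transition needs one more layer.

\section{Discussion}
\label{disc}

The RAP model has two widely separated critical dilutions. Suppose that all layers have the same dilution probability $p$ and that the activation probabilities are fixed. Equilibrium order appears when $1-p$ is of order $n^{-1+1/d}$. The learning threshold lies at $1-p$ of order $n^{-1/2}$, with the same exponent at every depth. The difficulty anticipated in Ref.~\cite{HG} near the equilibrium transition thus extends, for low-degree methods, over a range that grows as a power of the width.

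The learning threshold depends on the neurons, which are absent from the ordinary $d$-spin model. In the count of Appendix~\ref{low}, a degree budget $D$ enters only by replacing each hidden width $n_l$ with $n_l+D$. Consequently, no budget $D=o(n)$ moves the threshold.

Our results have three limitations. First, low-degree bounds are evidence of computational hardness, not a proof of it. At $\theta=1$, Gaussian elimination solves the constraints, so we conjecture hardness for all polynomial-time algorithms only when $\theta<1$. Second, we do not prove that $\alpha_c(n)$ converges at fixed depth. Third, our paths are independent of each other and of the input. It would be interesting to know whether a similar threshold survives when many paths are activated by the same input and only their sum is observed.

\appendix

\section{Pairing method to bound low-degree learning}
\label{low}

Throughout the appendices, $t=s^2n_0n_d$, and $\prod_l$ runs over the hidden layers. The minimizer $u_*$ in Eq.~(\ref{sc}) satisfies
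\begin{equation}\label{ustar}
\sum_{l=1}^{d-1}\frac{u_*}{n_l+u_*}=1,\qquad
\frac{t}{u_*}\prod_l(n_l+u_*)=\Bigl(\frac{s}{s_c}\Bigr)^2 .
\end{equation}
Since $d\ge3$, we have $u_*\asymp n$ and $s_c\asymp n^{-d/2}$.

Retain each example independently with probability $\theta^2$. The retained examples have Poisson intensity $s$ on each path. Let $P_D$ be the probability that the test path has a certificate of at most $D$ retained examples. The next bound holds at finite size and for arbitrary widths.

\begin{lemma}\label{count}
If $u>0$ and
\begin{equation}\label{cond}
t\prod_l(n_l+D+u)\le u,
\end{equation}
then $\Corr_D^2\le P_D\le u/(s\mathcal N)$.
\end{lemma}

\emph{Proof.} Write $f$ as a multilinear polynomial in the labels. Let $f'$ be the same polynomial with $\epsilon_\nu$ replaced by $B_\nu/\theta$, where $B_\nu$ indicates that $\nu$ is retained. Both variables have mean $\theta$ and second moment $1$. By multilinearity,
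\[
\E f'^2=\E f^2,\qquad \E[f'W_a^*]=\E[fW_a^*].
\]
Condition on all the paths and on the $B_\nu$. If there is no certificate of at most $D$ retained examples, every monomial of $f'W_a^*$ averages to zero over the teacher. Cauchy--Schwarz gives $\Corr_D^2\le P_D$.

Consider a minimal certificate. Together with the test path, it consists of an even number $2m\le D+1$ of paths. Number them so that the test path is first. For $l=1,\ldots,d$, choose a perfect matching $\mu_l$ of $\{1,\ldots,2m\}$ whose pairs use the same synapse in layer $l$. The union of these matchings is connected, because the component of the test path already gives a certificate.

Let $c_l(\mu)$ be the number of cycles of $\mu_l\cup\mu_{l+1}$, counting a doubled pair as a cycle. All paths on such a cycle visit the same neuron of layer $l$. The number of tuples of paths compatible with $\mu$ is therefore
\[
\omega(\mu)=(n_0n_d)^m\prod_ln_l^{c_l(\mu)} .
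\]
Coincidences between neurons are allowed in this count. The factorial moment formula for a Poisson process now gives
\begin{equation}\label{first}
P_D\le\frac1{\mathcal N}\sum_{2m\le D+1}\frac{s^{2m-1}}{(2m-1)!}\sum_{\mu\ \mathrm{connected}}\omega(\mu).
\end{equation}

For a fixed perfect matching $\mu$,
\[
\sum_{\mu'}k^{\#\mathrm{cycles}(\mu\cup\mu')}=k(k+2)\cdots(k+2m-2).
\]
Indeed, by Wick's formula both sides equal $\E|g|^{2m}$ for a standard Gaussian vector $g\in\mathbb R^k$. We can thus sum over $\mu_d,\mu_{d-1},\ldots,\mu_1$ in turn. As formal power series,
\[
F(z):=\sum_{m\ge0}\frac{z^m}{(2m)!}\sum_\mu\prod_ln_l^{c_l(\mu)}
=\sum_{m\ge0}\frac{z^m}{2^mm!}\prod_l\prod_{j=0}^{m-1}(n_l+2j).
\]
By the exponential formula, $\ln F$ is the same sum restricted to connected $\mu$. Put $\vartheta=2z\,\partial_z$ and $U=\vartheta\ln F$. The coefficients of $U$ are nonnegative. Write $U_m$ for its truncation at degree $m$, and let $m_*=\lfloor(D+1)/2\rfloor$. Equation~(\ref{first}) reads
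\[
P_D\le U_{m_*}(t)/(s\mathcal N).
\]

The coefficients of $F$ satisfy $\vartheta F=z\prod_l(n_l+\vartheta)F$. Since $F^{-1}\vartheta(Fg)=(U+\vartheta)g$ for every series $g$, it follows that
\[
U=z\Bigl[\prod_l(n_l+U+\vartheta)\Bigr]1 .
\]
To compute $U_m$ for $m\le m_*$, we only need $\vartheta$ on terms of degree at most $m-1$. It multiplies these by at most $2(m-1)\le D$. All coefficients are nonnegative, so
\begin{equation}\label{rec}
U_m(z)\le z\prod_l\bigl(n_l+D+U_{m-1}(z)\bigr)\qquad(z\ge0,\ 1\le m\le m_*).
\end{equation}
Starting from $U_0=0$, Eq.~(\ref{cond}) gives $U_{m_*}(t)\le u$ by induction. $\square$

\emph{Proof of Theorem~\ref{main}(b).} The probability $P_D$ increases with $s$, so we may take $s=(1-\varepsilon)s_c$. By Eq.~(\ref{ustar}), condition~(\ref{cond}) holds with $u=u_*$ and $D=\delta n$ for small $\delta$. Then $u_*/(s\mathcal N)=O(n^{-d/2})$. $\square$

The same argument applies to the target $W^{*1}_{ij}W^{*1}_{i'j}$. A minimal certificate now has $2m$ paths, with one unpaired occurrence of each target synapse. Pair these two occurrences formally. There are $2m$ ways to mark the first, and their distinct inputs contribute at most an extra factor $n_0$. Summed over $(i,i',j)$, the expected count is at most $n_0U_{m_*}(t)$. By symmetry, the squared correlation for one triple is at most $u_*/[(n_0-1)n_1]=O(1/n)$.

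\section{Cactus method to learn the RAP model}
\label{alg}

We prove Theorem~\ref{main}(a). All estimates hold for every fixed teacher. By Poisson thinning, split the examples into independent batches: one with parameter $(1+\varepsilon/2)s_c$, and $36d+1$ others with parameters of order $s_c$. The symbols $s$, $\pi$ and $J$ refer to the batch in use. The first batch gives an approximation of the first layer. The others turn it into exact recovery.

\subsection{Cacti and links}

A \emph{cactus} consists of $m$ black paths on abstract neurons, subject to three conditions:
\begin{itemize}
\item Their inputs are distinct, and so are their outputs.
\item The graph joining each black path to its $d-1$ hidden neurons is a tree.
\item The black paths through each hidden neuron have a specified cyclic order.
\end{itemize}
There are $(d-2)m+1$ hidden neurons, and no two black paths share a synapse.

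The cyclic orders in layer $l$ define a permutation $\sigma_l$ of the black paths. For each black path $b$, define a white path. It starts with the first synapse of $b$, and its synapse in layer $l+1$ is that of $\sigma_l\cdots\sigma_1(b)$. Every synapse of the cactus then lies on exactly one black and one white path.

We need two further properties. First, the graph joining white paths to hidden neurons is also a tree. It has the same numbers of vertices and edges as the black tree. It is connected because consecutive neurons of a black path lie on a common white path.

Second, $\sigma_{d-1}\cdots\sigma_1$ is a single cycle. To see this, write each cycle of length $k$ as a product of $k-1$ transpositions. The resulting $m-1$ transpositions form a tree on the black paths, so each multiplication merges two cycles. Consequently, the $2m$ paths, viewed as edges between inputs and outputs, form one cycle with alternating colors.

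Take a cactus with a marked black path whose neuron $j$ in layer $1$ lies on no other black path. Split the input of the marked path into two inputs, one for the black path and one for the white path. We call the result a \emph{link}. Its paths form a self-avoiding walk between these two inputs. Order them so that the first is white and the last is black. Only these two paths visit $j$.

Give a link the weight
\[
t^m\prod_{v\ne j}n_{l(v)},
\]
where $v$ runs over its hidden neurons and $l(v)$ is the layer of $v$. Let $\Lambda$ be the total weight of all shapes of links with $m$ black paths.

\begin{lemma}\label{growth}
For $s\asymp s_c$ and $m\ge2$, we have $\Lambda\ge c\,m^{-3/2}(s/s_c)^{2m}$ for a constant $c>0$.
\end{lemma}

\emph{Proof.} Let $A_l(z)$ count a black path hanging from a given neuron of layer $l$, together with its descendants. Each black path has weight $z$, and each new hidden neuron has weight equal to the width of its layer. The children of a neuron form an ordered list, so
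\[
A_l=z\prod_{k\ne l}\frac{n_k}{1-A_k},\qquad \Lambda=t^m[z^m]A_1,
\]
where $k$ runs over hidden layers. Set $V=z\prod_kn_k/(1-A_k)$. Then $n_l/(1-A_l)=n_l+V$, and hence
\[
V=z\prod_l(n_l+V),\qquad A_1=z\prod_{l=2}^{d-1}(n_l+V).
\]
Lagrange inversion and Eq.~(\ref{ustar}) give
\[
t^m[z^m]V=\frac{t^m}{m}[u^{m-1}]\prod_l(n_l+u)^m
=\frac{u_*}{m}\Bigl(\frac s{s_c}\Bigr)^{2m}\PP(X=m-1).
\]
Here $X$ is a sum of independent binomial variables with parameters $m$ and $u_*/(n_l+u_*)$. Its mean is $m$, and the success probabilities are bounded away from $0$ and $1$. The local central limit theorem gives $\PP(X=m-1)\ge c/\sqrt m$. Finally, $[z^m]A_1\ge(\prod_{l=3}^{d-1}n_l)[z^{m-1}]V$, and $t\,u_*\prod_{l=3}^{d-1}n_l\asymp1$. $\square$

Take $m=\lceil\sqrt{\ln n}\,\rceil$. In the first batch, Lemma~\ref{growth} gives $\ln\Lambda\ge c'm$ for large $n$. Let $\ell$ be the least integer with $\Lambda^{\ell-1}\ge n^2$. Then
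\[
K:=2m\ell=O(\ln n).
\]

\subsection{The estimator and its variance}

Fix inputs $i\ne i'$ and a neuron $j$ of layer $1$. We call these three neurons the roots. Draw $\ell$ independent link shapes with probabilities proportional to their weights. Identify all their copies of $j$, and identify the last input of each link with the first input of the next. Place the two remaining end inputs at $i$ and $i'$. Place all other neurons in their layers uniformly and injectively, avoiding the roots.

The result is a random \emph{chain} $\mathcal C$ of $K$ distinct paths. They form a self-avoiding walk from $i$ to $i'$ between inputs and outputs. Only the synapses $(i,j)$ and $(i',j)$ are used an odd number of times. Therefore
\begin{equation}\label{est}
f_{ii'j}=\E_{\mathcal C}\prod_{b\in\mathcal C}\frac{J_b}{\pi\theta}
\end{equation}
has degree $K$ and mean $W^{*1}_{ij}W^{*1}_{i'j}$.

\begin{lemma}\label{var}
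$\E f_{ii'j}^2=1+o(1)$.
\end{lemma}

\emph{Proof.} Let $\mathcal C'$ be an independent chain. Since $\E J_b^2/(\pi\theta)^2=1+1/s$,
\begin{equation}\label{second}
\E f_{ii'j}^2=\E(1+1/s)^{|\mathcal C\cap\mathcal C'|}
=\E_{\mathcal C}\sum_{S\subseteq\mathcal C}s^{-|S|}\,\PP(S\subseteq\mathcal C').
\end{equation}
Suppose that $S$ consists of $k$ runs, meaning maximal intervals of the walk $\mathcal C$. Define
\[
\Delta(S)=\#\{\text{non-root neurons visited by }S\}-d|S|/2 .
\]

\emph{The contribution of one set.} If $S\subseteq\mathcal C'$, each run is also an interval of $\mathcal C'$. It has at most $2K$ possible positions and orientations there, and only one if it visits $i$ or $i'$. Fix these choices, and let $r$ be the number of links of $\mathcal C'$ that are completely covered.

The shapes of those $r$ links are determined, because their white paths determine the cyclic orders. The location of every neuron visited by $S$ is also determined. The corresponding contribution to Eq.~(\ref{second}) is therefore at most
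\begin{equation}\label{one}
(1+o(1))\,s^{-|S|}\prod_{\text{covered links}}\frac{\text{weight}}{\Lambda}
\prod_{\text{non-root }v\text{ visited by }S}\frac1{n_{l(v)}} .
\end{equation}
The factor $1+o(1)$ accounts for injectivity, since there are only $O(\ln n)$ neurons.

The weight of a covered link cancels the factors for its $2m$ paths, its $m$ outputs, $m$ of its inputs, and its hidden neurons other than $j$. Only $O(m)$ factors per run remain. Each is within a constant of the appropriate power of $n$. Hence Eq.~(\ref{one}) is at most
\begin{equation}\label{crude}
e^{O(mk)}\,n^{-\Delta(S)}\Lambda^{-r}\qquad(k\ge1).
\end{equation}

\emph{The exponent.} The set $S$ visits $|S|+k$ inputs and outputs. Let $k_0\le2$ be the number of the roots $i,i'$ that it visits. Unless $S=\mathcal C$, we have $k_0\le k$. For a link $\lambda$, let $S_\lambda$ be its part of $S$, and let $h_\lambda$ count the hidden neurons other than $j$ visited by $S_\lambda$. Then
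\begin{equation}\label{delta}
\Delta(S)=k-k_0+\sum_\lambda\Bigl(h_\lambda-\frac{d-2}2|S_\lambda|\Bigr).
\end{equation}

The paths of one color in $S_\lambda$, together with their hidden neurons and $j$, form a forest. Suppose there are $x$ such paths and $y$ components not containing $j$. Counting vertices and edges shows that they visit $(d-2)x+y$ hidden neurons other than $j$. Applying this to both colors, every summand in Eq.~(\ref{delta}) is nonnegative. It vanishes only if the colors are equally numerous and all components contain $j$. In that case, a nonempty $S_\lambda$ contains both the first and the last path of the link.

If $S\ne\mathcal C$ and $k=k_0$, the complement of $S$ is a single interval. Since $2\Delta$ is an integer, every $S$ belongs to one of the following classes.
\begin{enumerate}
\item $S$ consists of the first $r_1$ and last $r_2$ links, with $r_1+r_2<\ell$. Equation~(\ref{one}) then equals $(1+o(1))\Lambda^{-r_1-r_2}$. Including the empty set, these sets contribute at most $1+O(1/\Lambda)$.
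\item $S$ is obtained from $\mathcal C$ by deleting a possibly empty interval strictly inside one link. Here $\Delta\ge-1$ and $r\ge\ell-1$. There are at most $K^2$ such sets, and they contribute at most $n^{1+o(1)}\Lambda^{1-\ell}=o(1)$.
\item $\Delta(S)\ge\max\{1/2,k-2\}$. There are at most $K^{2k}$ sets with $k$ runs, each with at most $(2K)^k$ placements. Since $m=o(\ln n)$, Eq.~(\ref{crude}) bounds their total by
\[
\sum_{k\ge1}\bigl(n^{o(1)}\bigr)^k\,n^{-\max\{1/2,k-2\}}=o(1).
\]
\end{enumerate}
As $\Lambda\to\infty$, the lemma follows. $\square$

\subsection{Evaluation in polynomial time}

Every chain has $R=dm\ell-1$ non-root neurons. Give the neurons of the network independent uniform tags from a set of $R$ tags. A chain is \emph{colorful} if its non-root neurons have distinct tags~\cite{AYZ}. This has probability $\rho=R!/R^R\ge e^{-R}$.

Restrict Eq.~(\ref{est}) to colorful chains and divide by $\rho$. Given the data, this is an unbiased estimate of $f_{ii'j}$. Every pair of chains contributes nonnegatively to Eq.~(\ref{second}), so its second moment is at most $\E f_{ii'j}^2/\rho$. Averaging over $\lceil ne^R\rceil=n^{O(1)}$ taggings approximates $f_{ii'j}$ with mean-square error $O(1/n)$.

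There are $e^{O(K)}=n^{O(1)}$ chain shapes. For each shape, the colorful sum can be computed by dynamic programming. Root the black tree of a link at $j$. A \emph{piece} is a block of consecutive children of a hidden neuron, together with all their descendants. It meets the other black paths only at that neuron. Hence at most two white paths cross it, meaning that they use synapses both inside and outside it.

For each piece, tabulate the sum over colorful placements of the product of $J_b$ over the paths contained in it. Index the table by the set of tags used and by the locations of its neurons on crossing paths or on the first or last path of the link. A piece with several children splits into two smaller pieces. A piece with one child consists of that black path and at most $d-2$ smaller pieces. Each combination of tables thus involves $O(d^2)$ neurons and costs $2^{O(R)}n^{O(d^2)}$. The links are then combined in order, by summing over their shared inputs. The total time is polynomial.

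Let $\hat w_{ij}$ be the sign of the resulting approximation of $f_{1ij}$, and put $\hat w_{1j}=1$. By Lemma~\ref{var} and Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{approx}
\hat w_{ij}=W^{*1}_{1j}W^{*1}_{ij}\quad\text{for a fraction $1-o(1)$ of the pairs $(i,j)$.}
\end{equation}

\subsection{Exact recovery}

\begin{lemma}\label{clean}
Let $Y$ have $n'\asymp n$ rows and $N$ columns. Suppose its entries are independent with variance one, and $\E Y=xc^{\mathsf T}$ with $x\in\{\pm1\}^{n'}$. Put $\Gamma=|c|^2$, and assume $\sqrt n=O(\Gamma)$ and $N=O(\Gamma^2)$. From $36$ independent copies of $Y$, any product $x_1x_o$ can be found in polynomial time with error probability $O(n^{-5/2})$.
\end{lemma}

\emph{Proof.} The $(1,o)$ entry of $Y_1Y_2^{\mathsf T}Y_3Y_4^{\mathsf T}$ has mean $n'\Gamma^2x_1x_o$. It is the scalar product of two independent vectors, each with second-moment matrix
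\[
\Sigma=(\Gamma^2+\Gamma)xx^{\mathsf T}+(\Gamma+N)\,\mathrm{Id}.
\]
Its second moment is $\mathrm{tr}\,\Sigma^2=(n'\Gamma^2)^2[1+O(n^{-1/2})]$. By Chebyshev's inequality, its sign is wrong with probability $O(n^{-1/2})$. Take the majority of nine independent repetitions. $\square$

Condition on Eq.~(\ref{approx}). For each neuron $k$ of layer $d-1$, form a matrix whose rows are the outputs $o$ and whose columns are the sequences $(a_1,\ldots,a_{d-2})$. Its entries, computed from a fresh batch, are
\[
\frac1{\sqrt{\pi n_0}}\sum_i\hat w_{ia_1}J_{(i,a_1,\ldots,a_{d-2},k,o)} .
\]
Here $x_o=W^{*d}_{ko}$, $N\asymp n^{d-2}$, and $\Gamma\asymp sn^{d-1}\asymp n^{d/2-1}$. Lemma~\ref{clean} and a union bound over $O(n^2)$ signs recover layer $d$, up to one sign at each $k$. After a gauge transformation of the teacher, this layer is known exactly.

Now proceed through $l=d-1,\ldots,1$, with the layers above $l$ known. Fix a neuron $k$ of layer $l-1$. Let the rows be the neurons $o$ of layer $l$, and the columns the partial paths from an input to $k$. In each entry, sum $J$ over all continuations from $o$ to an output, multiplied by their known signs, and normalize to variance one.

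This gives $x_o=W^{*l}_{ko}$, $N\asymp n^{l-1}=O(n^{d-2})$, and again $\Gamma\asymp sn^{d-1}$. Lemma~\ref{clean}, with fresh batches, recovers layer $l$ up to one sign at each $k$. For $l\ge2$, these signs are a gauge transformation. For $l=1$, determine each input's sign by a majority vote over the last batch. Each input lies on order $n^{d/2}$ examples, so all votes are correct with probability $1-o(1)$. This proves Theorem~\ref{main}(a). $\square$

\section{Subnetwork method and lower bounds at stronger dilution}
\label{below}

\emph{Proof of Theorem~\ref{hard}(a).} For small $\delta$ and $D=\lfloor\delta D_*\rfloor$, we claim that some $u=O(D_*)$ satisfies
\begin{equation}\label{slack}
(1+\varepsilon)\,t\prod_l(n_l+D+u)\le u .
\end{equation}
Choose a small constant $\delta_0\ge\delta$. If $\delta_0D_*\ge n$, take $u=\delta_0D_*$. The left side is at most $Cs^2n^2u^{d-1}=C\delta_0^{d-2}u\le u$. Otherwise $D_*\asymp n$, and we take $u=u_*$. Equation~(\ref{ustar}) then gives the claim for small $\delta$, since $(1+\varepsilon)(1-\varepsilon)^2<1$.

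In the stated range, $D_*\le n^2$ and $s\mathcal N\ge cn^2\ln^3n$. Lemma~\ref{count} gives $\Corr_D^2\le P_D\to0$. $\square$

\emph{Proof of Theorem~\ref{hard}(b).} Put
\[
h=\Bigl\lceil\Bigl(\frac{\ln^2n}{sn}\Bigr)^{1/(d-2)}\Bigr\rceil=o(n),\qquad
\lambda=\pi nh^{d-2}\ge\ln^2n .
\]
In each hidden layer, keep a uniformly random set of $h$ neurons containing the neuron of the test path. Keep all inputs and outputs. Given this subnetwork, the test path is uniform among its paths. Split the examples in the subnetwork randomly into two batches. With probability $1-o(1)$, each has order $\lambda nh$ examples. Condition on these two numbers.

Enumerate the $2^{(d-2)h^2}$ assignments of the weights in layers $2,\ldots,d-1$. For each assignment, form a matrix indexed by first and last synapses. Each example in the first batch adds to its entry its label times the guessed inner weights. Complete the assignment to a candidate subnetwork using the signs of the leading pair of singular vectors.

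For the correct assignment, the mean matrix is a positive multiple of the outer product of the teacher's first and last layers. Its norm is of order $\lambda$. The matrix Bernstein inequality~\cite{tropp} states that a sum of independent centered matrices of bounded norm and dimensions $n^{O(1)}$ has norm $O(\sqrt{v\ln n}+\ln n)$ with probability $1-o(1)$. Here $v$ bounds the norms of the two sums of second-moment matrices. In our case $v=O(\lambda)$, so the noise has norm $o(\lambda)$. The leading singular vectors therefore converge to the signal vectors, up to a common sign. This candidate is correct on a fraction $1-o(1)$ of the paths of the subnetwork.

Select the candidate that agrees best with the second batch. Since $\lambda nh\gg h^2$, Hoeffding's inequality and a union bound estimate the accuracy of all candidates to within $o(1)$. The selected candidate predicts the test path correctly with probability $1-o(1)$. The running time is $2^{O(h^2)}n^{O(1)}=\exp[O(D_*\ln^4n)]$. $\square$

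\emph{Proof of Theorem~\ref{hard}(c).} Keep $D$ and $u$ from Eq.~(\ref{slack}). Let $w$ be an even integer within two of $\delta'D/\ln n$, where $\delta'$ is small. For a set $S$ of examples, let $\partial S$ be the set of synapses used an odd number of times. Call $S$ \emph{reduced} if no nonempty subset has empty boundary. We first show that, with probability $1-o(1)$,
\begin{equation}\label{expand}
\text{no reduced $S$ has $D/2<|S|\le D$ and $|\partial S|\le w$.}
\end{equation}

Given such a set of size $k$, pair the occurrences of each synapse as far as possible. At most $w$ occurrences remain unpaired. Every component of this partial pairing contains one of them, because $S$ is reduced. If $k$ is odd, add an unconstrained path, so that the size is $2m\in\{k,k+1\}$. Complete each layer to a perfect matching.

We can merge two components by exchanging partners between one pair of $\mu_1$ in each. This works because each such pair lies on a cycle of $\mu_1\cup\mu_2$. We thus reach a connected system $\mu$ by $O(w)$ insertions and deletions of pairs.

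Each insertion identifies at most two pairs of neurons. The partial pairing therefore has at most $n^{O(w)}\omega(\mu)$ compatible tuples. Since $k\le n^2$, each $\mu$ comes from at most $n^{O(w)}$ partial pairings. The expected number of forbidden sets of size $k$ is at most
\[
n^{O(w)}\,t^m[z^m]U\le n^{O(w)}\,u\,(1+\varepsilon)^{-m}.
\]
The inequality follows from Eqs.~(\ref{rec}) and~(\ref{slack}), with $z=(1+\varepsilon)t$. As $m>D/4$, summing over $k$ proves Eq.~(\ref{expand}) for small $\delta'$.

On this event, let
\[
\mathcal R=\{\partial S:\ |S|\le D/2,\ |\partial S|\le w\}.
\]
Suppose $T_1,T_2\in\mathcal R$ and $|T_1\triangle T_2|\le w$. A smallest set with boundary $T_1\triangle T_2$ is reduced and has size at most $D$. By Eq.~(\ref{expand}), its size is at most $D/2$. Hence $T_1\triangle T_2\in\mathcal R$.

For a set $T$ of at most $w$ synapses, let $W_T$ be the product of their weights. Define $\widetilde\E W_T=W_T^*$ if $T\in\mathcal R$, and $\widetilde\E W_T=0$ otherwise. On sets of size at most $w/2$, the condition $T\triangle T'\in\mathcal R$ is an equivalence relation. The moment matrix is block diagonal, with blocks $(W_T^*W_{T'}^*)$, and is therefore positive semidefinite. The closure property of $\mathcal R$ also gives all the training constraints.

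Finally, $\widetilde\E W_a=0$ unless $a$ has a certificate of size at most $D$. The expected fraction of such paths is $P_D=o(1)$. Markov's inequality, and a decrease of $\delta$, complete the proof. $\square$

\section{Annealed method to locate the equilibrium transition}
\label{static}

We prove Theorem~\ref{eq}. Put $b=\tanh\beta$ and
\[
\mathcal L=\frac{Z}{2^{dn^2}\cosh^M\beta}=\E_{\mathbf W}\prod_\nu(1+by_\nu W_{a^\nu}),\qquad
q(\mathbf W)=\frac1{\mathcal N}\sum_aW_aW_a^*,
\]
where $\E_{\mathbf W}$ is the uniform average. Then $Q=\E\langle q\rangle$ and $G(0)=0$. Differentiating the Poisson average gives
\[
G'(\alpha)=\E\ln(1+by\langle W_a\rangle)
\]
for a fresh example $(a,y)$.

\emph{Convexity.} If $\theta=1$, multiplying by the teacher weights gives a ferromagnet. Griffiths' inequalities state that its correlations are nonnegative and increase with each coupling. Thus $y\langle W_a\rangle$ lies in $[0,1]$ and increases when examples are added.

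If $\theta=b$, the Gibbs measure is the posterior. Then $Q=\E\langle W_a\rangle^2$ and $G'=\E\,\iota(b\langle W_a\rangle)$, where
\[
\iota(x)=\tfrac12\bigl[(1+x)\ln(1+x)+(1-x)\ln(1-x)\bigr]\in[x^2/2,\,x^2].
\]
The function $\iota$ is convex, and the posterior mean is a martingale as examples are added.

In both cases $G$ is convex, $Q$ is nonnegative and nondecreasing, and
\begin{equation}\label{GQ}
c_\beta Q\le G'\le Q
\end{equation}
for some $c_\beta>0$. Keeping only $\mathbf W=\mathbf W^*$ in $\mathcal L$ gives $G\ge\alpha I-d\ln2$, with $I>0$. We may therefore define $\alpha_c$ by
\[
G(\alpha_c)=n^{-1/2}.
\]
This gives the upper bound on $\alpha_c$. Convexity gives $G'(\alpha_c-n^{-1/4})\le n^{-1/4}$, and Eq.~(\ref{GQ}) proves part~(a).

\emph{The jump.} Let $R^l$ be the entrywise product of $W^l$ and $W^{*l}$. Under $\E_{\mathbf W}$, these are independent uniform sign matrices, and
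\begin{equation}\label{norms}
|q|\le\prod_{l=1}^d\frac{\|R^l\|}{n}.
\end{equation}
The unit sphere has a $1/4$-net of size at most $9^n$. The norm $\|R^l\|$ is at most twice the largest $|x^{\mathsf T}R^lx'|$ over pairs in this net. Each such variable $X$ satisfies $\E e^{X^2/4}\le\sqrt2$. Hence $\E_{\mathbf W}e^{\|R^l\|^2/16}\le e^{5n}$. The inequality between arithmetic and geometric means gives
\begin{equation}\label{tail}
\E_{\mathbf W}\exp\Bigl(\frac d{16}n^2|q|^{2/d}\Bigr)\le e^{5dn}.
\end{equation}

For fixed $\mathbf W$ and $\mathbf W^*$, the product in $\mathcal L$ has mean $\exp(\alpha n^2b\theta q)$. Put
\[
q_0=\min\Bigl\{1,\Bigl(\frac d{16\alpha}\Bigr)^{d/(d-2)}\Bigr\}.
\]
By Eq.~(\ref{tail}), configurations with $q\le q_0$ contribute at most $e^{5dn}$ to $\E\mathcal L$. For $\alpha\le d/16$, this includes all configurations, so $G\le5d/n$. Thus $\alpha_c>d/16$ for large $n$.

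Adding an example changes $\ln\mathcal L$ by at most $2\beta$. The Poincar\'e inequality for Poisson processes therefore gives $\mathrm{Var}\ln\mathcal L\le4\beta^2\alpha n^2$. At $\alpha_c$, it follows that $\ln\mathcal L=(1+o(1))n^{3/2}$ in probability. By Markov's inequality, the Gibbs mass of $\{q\le q_0\}$ tends to zero. Hence $Q(\alpha_c)\ge q_0-o(1)$. Monotonicity of $Q$ and Eq.~(\ref{GQ}) prove part~(b).

\emph{Infinite depth.} Work at $\alpha_c$, and let $o_d(1)$ denote a quantity that vanishes when $n\to\infty$ and then $d\to\infty$. Our bounds give $\alpha_c\asymp d$, so $q_0$ is bounded below uniformly in $d$.

Let $\mathcal S=\{q>q_0\}$. By Eq.~(\ref{norms}), a configuration in $\mathcal S$ has $\|R^l\|\ge q_0^{1/\sqrt d}n$ in all but $\sqrt d$ layers. A sign matrix $R$ differs from a rank-one sign matrix in at most $n^2-\|R\|^2$ entries: take the signs of its leading singular vectors. Counting these matrices gives
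\[
\ln|\mathcal S|\le o_d(1)\,dn^2 .
\]

For fixed $\mathbf W$, the logarithm of the product in $\mathcal L$ is a Poisson sum of bounded terms. Its mean is $\alpha_cn^2[I-\beta\theta(1-q)]$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, it deviates from this mean by at most $o_d(1)dn^2$ throughout $\mathcal S$. The set $\mathcal S$ contains $\mathbf W^*$ and carries almost all the Gibbs mass. Therefore
\[
n^{-2}\ln\mathcal L=\alpha_cI-d\ln2+o_d(1)\,d .
\]
The left side tends to zero, so $\alpha_c/d\to\ln2/I$. For fixed $\eta>0$, comparison with $\mathbf W^*$ bounds the Gibbs mass of $\{q_0<q\le1-\eta\}$ by
\[
\exp\bigl\{-n^2[\alpha_c\beta\theta\eta-o_d(1)\,d]\bigr\}.
\]
Thus $Q(\alpha_c)\to1$. $\square$

\begin{thebibliography}{99}
\bibitem{dropcon} L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus, Regularization of neural networks using DropConnect, ICML (2013).
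\bibitem{choro} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, The loss surfaces of multilayer networks, AISTATS (2015), arXiv:1412.0233.
\bibitem{HG} H. Huang and A. Goudarzi, Random active path model of deep neural networks with diluted binary synapses, arXiv:1705.00850.
\bibitem{franz} S. Franz, M. M\'ezard, F. Ricci-Tersenghi, M. Weigt, and R. Zecchina, A ferromagnet with a glass transition, Europhys. Lett. \textbf{55}, 465 (2001).
\bibitem{RRS} P. Raghavendra, S. Rao, and T. Schramm, Strongly refuting random CSPs below the spectral threshold, STOC (2017).
\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, Sum of squares lower bounds for refuting any CSP, STOC (2017).
\bibitem{WEM} A. S. Wein, A. El Alaoui, and C. Moore, The Kikuchi hierarchy and tensor PCA, FOCS (2019).
\bibitem{SZ} L. Stephan and Y. Zhu, A non-backtracking method for long matrix and tensor completion, COLT (2024).
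\bibitem{HS} S. B. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, FOCS (2017).
\bibitem{SW} T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. \textbf{50}, 1833 (2022).
\bibitem{SohnW} Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).
\bibitem{yoshino} H. Yoshino, Spatially heterogeneous learning by a deep student machine, arXiv:2302.07419.
\bibitem{camilli} F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime, arXiv:2505.03577.
\bibitem{AB} E. Abbe and E. Boix-Adser\`a, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. \textbf{30} (2020).
\bibitem{PW} Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, Math. Stat. Learn. \textbf{2}, 1 (2019).
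\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick, Color-coding, J. ACM \textbf{42}, 844 (1995).
\bibitem{MWXY} C. Mao, Y. Wu, J. Xu, and S. H. Yu, Testing network correlation efficiently via counting trees, Ann. Statist. \textbf{52} (2024).
\bibitem{GJ} I. P. Goulden and D. M. Jackson, The combinatorial relationship between trees, cacti and certain connection coefficients for the symmetric group, European J. Combin. \textbf{13}, 357 (1992).
\bibitem{LP} E. Lubetzky and Y. Peled, The threshold for stacked triangulations, Int. Math. Res. Not. (2023).
\bibitem{grig} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. \textbf{259}, 613 (2001).
\bibitem{schoen} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, FOCS (2008).
\bibitem{derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B \textbf{24}, 2613 (1981).
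\bibitem{sourlas} N. Sourlas, Spin-glass models as error-correcting codes, Nature \textbf{339}, 693 (1989).
\bibitem{DM} A. Dembo and A. Montanari, Ising models on locally tree-like graphs, Ann. Appl. Probab. \textbf{20}, 565 (2010).
\bibitem{DGH} S. Dommers, C. Giardin\`a, and R. van der Hofstad, Ising critical exponents on random trees and graphs, Commun. Math. Phys. \textbf{328}, 355 (2014).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
\end{thebibliography}

\end{document}
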